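# A short convergence proof for the inertial gradient penalty method with smooth convex data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the inertial gradient penalty method of Boţ, Csetnek and Nimana, which minimizes a convex function over the minimizers of a second convex function in a Hilbert space. Both functions have Lipschitz continuous gradients, and a solution is assumed to exist. Under their conditions on the step sizes, the penalty parameters and the Fenchel conjugate of the constraint function, we give a short proof that the iterates converge weakly to a solution and the objective values converge to the optimal value. The proof rests on one coercive Lyapunov sequence that decreases up to summable errors, and it needs no result on second order difference inequalities. It does not use the original hypothesis that the objective is bounded from below. A brief supplement also removes the positive lower bound on the products of step sizes and penalty parameters.

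**Key Words.** inertial gradient method, exterior penalization, Lyapunov sequence, Fenchel conjugate, weak convergence

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $f,g:H\to\mathbb R$ are convex and Fréchet differentiable, with $\nabla f$ being $L_f$-Lipschitz and $\nabla g$ being $L_g$-Lipschitz. We study the problem

$$\min_{x\in\operatorname{argmin} g} f(x), \tag{1}$$

whose solution set $\mathcal S$ is supposed to be nonempty. After adding constants to $f$ and $g$, we may suppose that

$$\min g=0\qquad\text{and}\qquad f=0\ \text{ on }\mathcal S .$$

Attouch and Czarnecki [2] approached (1) through the gradient flow of $f+\beta(t)g$, under an integrability condition on the conjugate of $g$. The discrete form of that condition, Assumption 2(B) below, involves the Fenchel conjugate and the support function

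$$g^*(p)=\sup_{x\in H}\{\langle p,x\rangle-g(x)\},\qquad \sigma_{\operatorname{argmin} g}(p)=\sup_{x\in\operatorname{argmin} g}\langle p,x\rangle .$$

They satisfy $g^*\ge\sigma_{\operatorname{argmin} g}$, because $g$ vanishes on $\operatorname{argmin} g$. The normal cone at a point $x\in\operatorname{argmin} g$ is

$$N_{\operatorname{argmin} g}(x)=\{p\in H:\ \sigma_{\operatorname{argmin} g}(p)=\langle p,x\rangle\},$$

and $\operatorname{ran}(N_{\operatorname{argmin} g})$ is the union of these cones.

Peypouquet [9] analyzed the explicit discretization of this flow. Boţ, Csetnek and Nimana [6] added an inertial term of Polyak's type [10] and obtained the following scheme.

**Algorithm 1** *Initialization: Fix $\alpha\in(0,1)$, positive sequences $\{\lambda_n\}_{n=1}^\infty$ and $\{\beta_n\}_{n=1}^\infty$, and points $x_0,x_1\in H$.*

*Iterative step: For $n\ge1$ set*

$$x_{n+1}:=x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n).$$

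Their main result [6, Theorem 11] states that, if Assumption 2 below holds and $f$ is bounded from below, then $x_n$ converges weakly to a point of $\mathcal S$ and $f(x_n)$ converges to the optimal value. The same authors treated a proximal-gradient variant in [7]. More recent work concerns other schemes. Proximal-gradient and Nesterov-type methods with polynomial parameters are studied in [4]. A method that evaluates the forward step at the extrapolated point, with inertial parameters below $1/3$, is studied in [11].

The purpose of this note is to give a simpler proof of [6, Theorem 11]. The original argument puts function values and distances together into a second order difference inequality, and much of its effort goes into solving that inequality. We work instead with a sequence $V_n$ that satisfies a first order inequality. The key observation is that the step size condition makes $V_n$ *coercive*: its kinetic term absorbs the indefinite cross term caused by the inertia. A single summation then gives both the boundedness of the iterates and the two summability properties on which everything else depends.

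Several ingredients come from earlier work. The closest model is the continuous-time analysis of Boţ and Csetnek [5]. Our $V_n$ is a discrete analogue of the combination of energy and distance terms used there, and we identify the limit of the energy in the same way. That analysis, however, still uses a lower bound on $f$ and a lemma on second order differential inequalities. The descent estimate and the use of $g^*$ are as in [6, 9], and distance terms like our $D_n$ appear in [1]. Convergence of the distances is obtained by subtracting two convergent energies, as in [4]. The final step is Opial's argument [8].

Everything needed is proved below, apart from the following textbook facts (see [3]).

- A differentiable convex function lies above its tangent planes and is weakly lower semicontinuous.
- If $\nabla h$ is $L$-Lipschitz, then $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in H$ (the descent lemma).
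- Every $\overline x\in\mathcal S$ satisfies $-\nabla f(\overline x)\in N_{\operatorname{argmin} g}(\overline x)$.
- A bounded sequence in $H$ has a weak sequential cluster point, and converges weakly if it has only one.

## 2 Convergence analysis

For $n\ge1$ put $\Omega_n:=f+\beta_ng$. This function is convex, vanishes on $\mathcal S$, and has an $L_n$-Lipschitz gradient, where $L_n:=L_f+\beta_nL_g$.

**Assumption 2** *The data and the parameters satisfy the following conditions.*

*(A) For some $c>1$ and $K>0$, and for all $n\ge1$,*

$$\frac{L_n}2+\frac{\alpha-1}{\lambda_n}\le-\big(c+(1+\alpha)K\big)\qquad\text{and}\qquad\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}.$$

*(B) $\sum_{n=1}^\infty\lambda_n\beta_n\left[g^*\left(\frac p{\beta_n}\right)-\sigma_{\operatorname{argmin} g}\left(\frac p{\beta_n}\right)\right]<+\infty$ whenever $p\in\operatorname{ran}(N_{\operatorname{argmin} g})$.*

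*(C) $\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\le\frac2\alpha$ for all $n\ge1$, and $\sum_{n=1}^\infty\lambda_n=+\infty$.*

*(D) $\liminf_{n\to+\infty}\lambda_n\beta_n>0$.*

**Remark 3** These are exactly conditions (II)–(IV) of [6, Assumption 2]. Condition (I) there, that $f$ be bounded from below, is omitted. The three lemmas below use only (A)–(C).

With $v_n:=x_n-x_{n-1}$, the iterative step reads

$$v_{n+1}-\alpha v_n=-\lambda_n\nabla\Omega_n(x_n). \tag{2}$$

The first inequality in (A) gives $(1-\alpha)/\lambda_n\ge(1+\alpha)K$, that is,

$$K\lambda_n\le\theta:=\frac{1-\alpha}{1+\alpha}<1. \tag{3}$$

Given $\overline x\in\mathcal S$, we define for $n\ge1$

$$\begin{aligned}
E_n&:=f(x_n)+(1-K\lambda_n)\beta_ng(x_n)+\frac\alpha{2\lambda_n}\|v_n\|^2,\\
D_n&:=(1-\alpha)\|x_n-\overline x\|^2+2\alpha\langle x_n-\overline x,v_n\rangle,\\
V_n&:=E_n+KD_n .
\end{aligned}$$

The energy $E_n$ does not depend on $\overline x$, and $E_n\ge f(x_n)$ by (3). The first lemma results from testing (2) against $v_{n+1}$ and against $x_n-\overline x$.

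**Lemma 4** *For $\overline x\in\mathcal S$ and $n\ge1$,*

$$E_{n+1}-E_n\le K\lambda_n\beta_ng(x_n)-\big(c-1+(1+\alpha)K\big)\|v_{n+1}\|^2, \tag{4}$$

$$D_{n+1}-D_n\le(1+\alpha)\|v_{n+1}\|^2-2\lambda_n\Omega_n(x_n). \tag{5}$$

**Proof.** By (A), $(1-K\lambda_{n+1})\beta_{n+1}\le\beta_n$. We use this first, then the descent lemma with (2), and then $2\langle v_n,v_{n+1}\rangle\le\|v_n\|^2+\|v_{n+1}\|^2$:

$$\begin{aligned}
E_{n+1}&\le\Omega_n(x_{n+1})+\frac\alpha{2\lambda_{n+1}}\|v_{n+1}\|^2\\
&\le\Omega_n(x_n)+\frac1{\lambda_n}\langle\alpha v_n-v_{n+1},v_{n+1}\rangle+\left(\frac{L_n}2+\frac\alpha{2\lambda_{n+1}}\right)\|v_{n+1}\|^2\\
&\le\Omega_n(x_n)+\frac\alpha{2\lambda_n}\|v_n\|^2+\left[\frac{L_n}2+\frac{\alpha-1}{\lambda_n}+\frac\alpha2\left(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\right)\right]\|v_{n+1}\|^2 .
\end{aligned}$$

In the last line, the first two terms add up to $E_n+K\lambda_n\beta_ng(x_n)$. The square bracket is at most $1-c-(1+\alpha)K$ by (A) and (C). This proves (4).

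Substituting $x_{n+1}-\overline x=(x_n-\overline x)+v_{n+1}$ into $D_{n+1}$ gives

$$D_{n+1}-D_n=(1+\alpha)\|v_{n+1}\|^2+2\langle x_n-\overline x,v_{n+1}-\alpha v_n\rangle .$$

By (2), the last term equals $2\lambda_n\langle\nabla\Omega_n(x_n),\overline x-x_n\rangle$. This is at most $-2\lambda_n\Omega_n(x_n)$, since $\Omega_n$ is convex and $\Omega_n(\overline x)=0$. ■

Next we show that $V_n$ is coercive and decreases up to summable errors.

**Lemma 5** *Let $\overline x\in\mathcal S$. There is a summable sequence $\{\varepsilon_n\}_{n=1}^\infty$ of nonnegative numbers such that, for all $n\ge1$,*

$$V_n\ge K\theta(1-\alpha)\|x_n-\overline x\|^2-\|\nabla f(\overline x)\|\,\|x_n-\overline x\|, \tag{6}$$

$$V_{n+1}-V_n+(c-1)\|v_{n+1}\|^2+\frac K2\lambda_n\beta_ng(x_n)\le\varepsilon_n. \tag{7}$$

**Proof.** Since $f$ is convex and $f(\overline x)=0$,

$$f(x_n)\ge\langle\nabla f(\overline x),x_n-\overline x\rangle. \tag{8}$$

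Completing the square in $v_n$ and using (3), we find

$$\frac\alpha{2\lambda_n}\|v_n\|^2+2\alpha K\langle x_n-\overline x,v_n\rangle\ge-2\alpha K^2\lambda_n\|x_n-\overline x\|^2\ge-2\alpha K\theta\|x_n-\overline x\|^2 .$$

Hence $V_n\ge f(x_n)+K(1-\alpha-2\alpha\theta)\|x_n-\overline x\|^2$. As $1-\alpha-2\alpha\theta=\theta(1-\alpha)$, inequality (6) follows from (8).

Adding $K$ times (5) to (4) shows that the left-hand side of (7) is at most

$$\frac K2\lambda_n\big[-4f(x_n)-\beta_ng(x_n)\big].$$

Put $p:=-4\nabla f(\overline x)\in N_{\operatorname{argmin} g}(\overline x)$. By (8) and the definition of $g^*$, this quantity is in turn at most

$$\frac K2\lambda_n\big[\langle p,x_n-\overline x\rangle-\beta_ng(x_n)\big]\le\frac K2\lambda_n\beta_n\left[g^*\left(\frac p{\beta_n}\right)-\sigma_{\operatorname{argmin} g}\left(\frac p{\beta_n}\right)\right]=:\varepsilon_n .$$

The numbers $\varepsilon_n$ are nonnegative, and they are summable by (B). ■

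We need only one standard fact about real sequences.

**Proposition 6** *Suppose that $a_{n+1}-a_n+b_n\le e_n$ for all $n\ge1$, where $\{a_n\}_{n=1}^\infty$ is bounded from below, $b_n,e_n\ge0$ and $\sum_{n=1}^\infty e_n<+\infty$. Then $\{a_n\}_{n=1}^\infty$ converges and $\sum_{n=1}^\infty b_n<+\infty$.*

**Proof.** The sequence $a_n+\sum_{k\ge n}e_k$ is bounded from below and decreases by at least $b_n$ at step $n$. ■

**Lemma 7** *For every $\overline x\in\mathcal S$ the following hold.*

*(i) $\{x_n\}_{n=1}^\infty$ is bounded, $\sum_{n=1}^\infty\|v_n\|^2<+\infty$ and $\sum_{n=1}^\infty\lambda_n\beta_ng(x_n)<+\infty$.*

*(ii) The sequences $\{E_n\}_{n=1}^\infty$ and $\{\|x_n-\overline x\|\}_{n=1}^\infty$ converge.*

*(iii) $\limsup_{n\to+\infty}f(x_n)\le\lim_{n\to+\infty}E_n\le0$.*

**Proof.** (i) By (6), $V_n$ is bounded from below. Proposition 6 applied to (7) shows that $V_n$ converges and that both series are finite. Since $V_n$ is bounded, (6) shows that $x_n$ is bounded.

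(ii) By (8) and (i), $f(x_n)$ is bounded from below, and hence so is $E_n$. Thus $E_n$ converges by (4), (i) and Proposition 6. Consequently $D_n=(V_n-E_n)/K$ converges. By (i), $\langle x_n-\overline x,v_n\rangle\to0$, so $\|x_n-\overline x\|$ converges too.

(iii) The definition of $E_n$ and (5) give

$$2\lambda_nE_n\le2\lambda_n\Omega_n(x_n)+\alpha\|v_n\|^2\le D_n-D_{n+1}+(1+\alpha)\|v_{n+1}\|^2+\alpha\|v_n\|^2 .$$

The right-hand side has bounded partial sums, whereas $\sum_{n=1}^\infty\lambda_n=+\infty$. So the limit of $E_n$ cannot be positive. Finally, $f(x_n)\le E_n$. ■

**Theorem 8** *Let Assumption 2 hold and let $\{x_n\}_{n=1}^\infty$ be generated by Algorithm 1. Then:*

*(i) $x_n$ converges weakly to an element of $\mathcal S$;*

*(ii) $f(x_n)$ converges to the optimal value of (1).*

**Proof.** (i) Lemma 7(i) and (D) imply $g(x_n)\to0$. By weak lower semicontinuity and Lemma 7(iii), every weak sequential cluster point $w$ of $\{x_n\}_{n=1}^\infty$ satisfies $g(w)\le0$ and $f(w)\le0$. Hence $w\in\mathcal S$.

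If $w$ and $w'$ are two such points, then by Lemma 7(ii)

$$2\langle x_n,w'-w\rangle=\|x_n-w\|^2-\|x_n-w'\|^2+\|w'\|^2-\|w\|^2$$

converges. Taking the limit along the two subsequences gives $\langle w,w'-w\rangle=\langle w',w'-w\rangle$, so $w=w'$. The bounded sequence $\{x_n\}_{n=1}^\infty$ therefore converges weakly to some $w\in\mathcal S$.

(ii) We have $0=f(w)\le\liminf_{n\to+\infty}f(x_n)\le\limsup_{n\to+\infty}f(x_n)\le0$. ■

This completes the proof of [6, Theorem 11]. Nothing that follows is needed for it.

**Remark 9** We indicate which parts of the original argument have disappeared. Write $P_n:=f(x_n)+(1-K\lambda_n)\beta_ng(x_n)$. The proof in [6] works with $\Gamma_n=P_n+K\|x_n-\overline x\|^2$ and with an auxiliary sequence $\mu_n$, which in our notation equals $V_n-\alpha P_{n-1}$. It contains four steps that are not needed here.

(a) Correction terms are added to obtain a second order inequality for $\Gamma_n$, and their sum is controlled through the lower bound on $f$ [6, Lemmas 6 and 8(ii)]. No such terms occur in (7).

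(b) To bound $\mu_n$ from below, it is first bounded from above, and $\Gamma_n$ is then estimated by a geometric series [6, Lemma 8(ii)]. The pointwise bound (6) replaces this step.

(c) A convergence result for second order difference inequalities [6, Proposition 7] is quoted and applied twice. Here the convergence of bounded monotone sequences suffices.

(d) Two separate distance estimates are proved [6, Lemmas 4 and 9]. Inequality (5) does the work of both.

Condition (D) was used only to obtain $g(x_n)\to0$. The other conditions already imply this.

**Corollary 10** *The conclusions of Theorem 8 hold under (A)–(C) alone.*

**Proof.** We must show that $g(x_n)\to0$, and we may suppose $g\not\equiv0$. Then $L_g>0$. Choose $y\notin\operatorname{argmin} g$ and let $z$ be its projection onto the closed convex set $\operatorname{argmin} g$. Then $p:=y-z$ is a nonzero element of $N_{\operatorname{argmin} g}(z)$. The descent lemma gives $g\le\frac{L_g}2\|\cdot-z\|^2$. Testing the supremum that defines $g^*(p/\beta_n)$ at $z+p/(L_g\beta_n)$, we get

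$$g^*\left(\frac p{\beta_n}\right)-\sigma_{\operatorname{argmin} g}\left(\frac p{\beta_n}\right)\ge\frac{\|p\|^2}{2L_g\beta_n^2}.$$

Thus $\sum_{n=1}^\infty\lambda_n/\beta_n<+\infty$ by (B), and so $\liminf_{n\to+\infty}1/\beta_n=0$ by (C).

From $(1-K\lambda_{k+1})\beta_{k+1}\le\beta_k$ and (3) we obtain

$$\frac1{\beta_k}-\frac1{\beta_{k+1}}\le\frac K{1-\theta}\,\frac{\lambda_{k+1}}{\beta_{k+1}}\qquad\forall k\ge1 .$$

Sum over $k=n,\dots,m-1$ and let $m\to+\infty$ along a subsequence on which $1/\beta_m\to0$. This gives

$$\frac1{\beta_n}\le\frac K{1-\theta}\sum_{k>n}\frac{\lambda_k}{\beta_k},$$

so $\beta_n\to+\infty$. Finally, $(1-\theta)\beta_ng(x_n)\le E_n-f(x_n)$, and the right-hand side is bounded from above by Lemma 7 and (8). Hence $g(x_n)\to0$. ■

## 3 Example: a linear objective with harmonic step sizes

Situations in which all of Assumption 2 holds are described in [6, Remark 12]. We close with one in which (A)–(C) hold while both discarded hypotheses fail.

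Let $M\subseteq H$ be nonempty, bounded, closed and convex, let $a\in H\setminus\{0\}$, and take

$$f=\langle a,\cdot\rangle,\qquad g=\tfrac12\operatorname{dist}^2(\cdot,M).$$

Then $\mathcal S\ne\emptyset$ by weak compactness, we may take $L_f=0$ and $L_g=1$, and $g^*-\sigma_M=\frac12\|\cdot\|^2$. Given $\alpha,q\in(0,1)$, choose $b>0$ so large that $\frac12t^q+4\le(1-\alpha)t$ for all $t\ge b$. Set

$$\lambda_n:=\frac1{n+b},\qquad\beta_n:=(n+b)^q,\qquad c:=2,\qquad K:=1 .$$

The first inequality in (A) follows from the choice of $b$. The second holds because

$$(1-\lambda_{n+1})\beta_{n+1}=(n+b)(n+b+1)^{q-1}\le\beta_n .$$

The series in (B) equals $\frac12\|p\|^2\sum_{n=1}^\infty(n+b)^{-1-q}$, which is finite, and (C) is immediate. By Corollary 10, the iterates converge weakly to a minimizer of $f$ over $M$ and $f(x_n)\to\min_Mf$, although $f$ is unbounded from below on $H$ and $\lambda_n\beta_n\to0$.
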